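# A dichotomy for the Tikhonov error in planar $L^\infty$-optimal control with a nondegenerate violation of the state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\|y-y_d\|_{L^\infty}+\frac\kappa2\|u\|_{L^2}^2$ for an elliptic PDE in two dimensions, with distributed control and with state constraints that the target $y_d$ violates. We assume that the largest violation $d_0$ is attained at finitely many interior points, that these maxima are nondegenerate, and that the data are smooth near them. Then either the solution is independent of $\kappa$ for small $\kappa$, or the tracking error exceeds $d_0$ by $\exp(-(2+o(1))/(\Lambda\kappa))$. The constant $\Lambda$ is a sum over the points of largest violation, and each summand takes one of at most three explicit values. For the Laplacian, all values occur. If there is a single such point, the second alternative is stable under perturbations of the target and the bounds. The proof analyses the blow-ups of a fourth order two-obstacle problem at a point where the obstacles touch.

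**AMS MSC 2020:** 49K20, 49K40, 35R35

**Keywords:** Optimal control, $L^\infty$-functional, state constraints, exact regularization, two-obstacle problem

## 1 Introduction

This work concerns the influence of the Tikhonov parameter $\kappa$ on maximum-norm tracking problems with state constraints. If the target violates the constraints by $d_0>0$, no feasible state has a tracking error below $d_0$.

Prüfert and Schiela [10, Example 5.5] computed a two-dimensional problem of this kind, with a paraboloid as upper bound, and found the tracking error equal to $d_0$. They conclude that for such targets the optimal control does not depend on $\kappa$. We ask whether this is true and, where it is not, by what law the solution depends on $\kappa$.

We answer this in two dimensions when the largest violation is attained at finitely many nondegenerate interior maxima, near which the data are smooth. Consider first the Laplacian with a single maximum $z$, near which the violation is $d_0-\lambda|x-z|^2$. Then either the solution is independent of small $\kappa$, or the optimal tracking error $d_\kappa$ satisfies
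$$d_\kappa-d_0=\exp\Big(-\frac{\pi+o(1)}{4\lambda\kappa}\Big)\qquad(\kappa\to0).$$
The domain, the boundary condition and the remaining data decide only which alternative holds. They have no influence on the constant. At an anisotropic maximum there are two possible constants (Theorem 5.2). The conclusion of [10] turns out to be correct for small $\kappa$ in the example computed there, because of a symmetry, and false in general.

Elliptic control problems with a maximum-norm functional were treated by Grund and Rösch [8], in [10], and by Clason, Ito and Kunisch [3], with emphasis on optimality conditions and algorithms. Independence of a small regularization parameter is known as exact regularization. It holds for linear programs (Mangasarian and Meyer [9]). For finite-dimensional convex programs, Friedlander and Tseng [5] showed that it is equivalent to the existence of a Lagrange multiplier for the limit problem, and derived algebraic error bounds from growth conditions. Such criteria do not determine the error when the multiplier is missing. We obtain it from the rate at which the mass of a locally defined multiplier diverges.

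Our limit problem is a fourth order problem with two obstacles that touch. The regularity of plates between two obstacles was studied by Caffarelli, Friedman and Torelli [2]. For the second order problem, Aleksanyan [1] classified the planar blow-ups at a quadratic touching point. There the multipliers are bounded functions, so no mass diverges. Our monotonicity formula adapts the one found by Dipierro, Karakhanyan and Valdinoci [4, Theorem 1.12] for the biharmonic Alt–Caffarelli problem; see [7] for later developments. We use it in the manner of Weiss [11]. To our knowledge, the quantization of the multiplier mass (Theorem 4.2), its finiteness when the density vanishes (Theorem 4.3), and the resulting law in $\kappa$ are new.

Section 2 states the assumptions. Section 3 transfers the limit problem to a cylinder, and Section 4 determines the growth of its multipliers. The main theorem is proved in Section 5. Section 6 contains examples.

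## 2 Problem setting

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. For $\kappa>0$ we consider
$$\min\ \|y-y_d\|_{L^\infty(\Omega)}+\frac\kappa2\|u\|^2\qquad\text{subject to}\qquad y=Su,\quad y_a\le y\le y_b. \tag{P$_\kappa$}$$
Here $y_a<y_b$ and $y_d$ are continuous on $\overline\Omega$, and $y=Su$ solves
$$\int_\Omega a\nabla y\cdot\nabla\psi+a_0y\psi\,dx+\int_\Gamma\alpha y\psi\,ds=\int_\Omega u\psi\,dx\qquad\forall\psi\in H^1(\Omega).$$
The matrix $a$ is bounded, symmetric and uniformly elliptic. The functions $a_0,\alpha\ge0$ are bounded and not both zero.

**(A1)** The operator $S:L^2(\Omega)\to C(\overline\Omega)$ is bounded and has dense range $Y$.

This holds whenever the differential operator is an isomorphism $W^{1,p}\to(W^{1,p'})^*$ for some $p>2$; see [10, Theorem 2.2] and, for Lipschitz domains, [6]. We put $A=S^{-1}$ and give $Y$ the Hilbert norm $\|Ay\|$. Define
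$$d_0=\max_{\overline\Omega}\max\{y_d-y_b,\ y_a-y_d\},\qquad y_-=\max\{y_a,y_d-d_0\},\qquad y_+=\min\{y_b,y_d+d_0\}.$$
If $d_0>0$, the gap $g=y_+-y_-$ is nonnegative and vanishes exactly on the set $Z$ where $d_0$ is attained. Near $z\in Z$ the pair $(y_-,y_+)$ equals either $(y_d-d_0,y_b)$ or $(y_a,y_d+d_0)$.

**(A2)** We have $d_0>0$, and $Z$ is a finite subset of $\Omega$. Near each $z\in Z$ the functions $a,a_0,y_a,y_b,y_d$ are $C^\infty$, and $D^2g(z)$ is positive definite.

Both assumptions hold throughout. Near $Z$, the local $H^2$-norm of $y\in Y$ is at most $C\|Ay\|$, and $H^2$-functions with compact support near $Z$ belong to $Y$.

For $z\in Z$ let $0<\lambda_1\le\lambda_2$ be the eigenvalues of $\frac12a(z)D^2g(z)$. Define $\rho_z$, $\ell\in(0,\pi]$ and $\mathcal S_z$ by
$$\rho_z=\sqrt{\det a(z)},\qquad \frac{\sin\ell}{\ell}=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1},\qquad \mathcal S_z=\Big\{0,\ \frac{8\lambda_1}{\pi},\ \frac{4(\lambda_1+\lambda_2)}{\ell}\Big\}. \tag{1}$$
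The two positive elements of $\mathcal S_z$ coincide exactly when $\lambda_1=\lambda_2$.

For $\varepsilon\ge0$ let
$$K_\varepsilon=\{y\in Y:\ y_a\le y\le y_b,\ |y-y_d|\le d_0+\varepsilon\},\qquad V(\varepsilon)=\inf_{y\in K_\varepsilon}\tfrac12\|Ay\|^2 .$$

**Lemma 2.1.** *There is $\hat y\in K_0$ with $y_-<\hat y<y_+$ on $\overline\Omega\setminus Z$.*

*Proof.* Let $y_m=(y_-+y_+)/2$, and let $\eta$ be a cutoff with small support that equals one near $Z$. By (A1) there is $y\in Y$ so close to $y_m$ that $y_-<y<y_+$ on $\operatorname{supp}(1-\eta)$. Take $\hat y=y+\eta(y_m-y)$. □

The sets $K_\varepsilon$ are thus nonempty, closed and convex, so $V(\varepsilon)$ is attained at a unique $y^\varepsilon$. We call $\bar y=y^0$, $\bar u=A\bar y$ the solution of the *limit problem*.

Problem (P$_\kappa$) also has a unique solution $(y_\kappa,u_\kappa)$. Put $d_\kappa=\|y_\kappa-y_d\|_{L^\infty}$ and $\varepsilon_\kappa=d_\kappa-d_0\ge0$. Then
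$$y_\kappa=y^{\varepsilon_\kappa},\qquad \varepsilon_\kappa\ \text{ minimizes }\ \varepsilon+\kappa V(\varepsilon)\ \text{ on }[0,\infty). \tag{2}$$

## 3 The limit problem in logarithmic coordinates

In this section and the next we fix $z\in Z$.

**Normal form.** By the Morse lemma there is a smooth chart $x=\Phi(\xi)$ on a small ball $B$ around $0$ such that $\Phi(0)=z$, $D\Phi(0)D\Phi(0)^\top=a(z)$, and
$$g(\Phi(\xi))=Q(\xi):=\lambda_1\xi_1^2+\lambda_2\xi_2^2.$$
We represent a state $y$ by $v=(y-y_-)\circ\Phi$ if $y_d(z)>y_b(z)$, and by $v=(y_+-y)\circ\Phi$ otherwise. For small $\varepsilon$, the constraints of $K_\varepsilon$ then read $-\varepsilon\le v\le Q$ in $B$. Moreover,
$$\int_{\Phi(B)}(Ay)^2dx=\rho_z\int_B(\mathcal Av+c)^2d\xi,$$
where $c$ is smooth and $\mathcal A$ is a smooth elliptic operator whose principal part at $0$ is $\Delta$.

From now on $v$ represents $\bar y$. It minimizes the last integral under compactly supported variations that respect $0\le v\le Q$.

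**Lemma 3.1.** *For small $r$, the functions $r^{-2}v(r\,\cdot)$ are bounded in $H^2(B_1)$. In particular, $\|\bar u\|_{L^2(\Phi(B_r))}\le Cr$.*

*Proof.* After rescaling we may take $r=1$. Then $v$ is bounded on $B_2$, and the bounds on the coefficients are uniform. Let $\eta$ be a cutoff in $B_2$ that equals one on $B_1$. Since $(1-\eta^4)v$ is admissible,
$$\int(\mathcal Av+c)\,\mathcal A(\eta^4v)\le0.$$
With $w=\eta^2v$ and $G=1+\eta|\nabla v|$ we have, pointwise,
$$\eta^2(\mathcal Av+c)=\mathcal Aw+O(G),\qquad \mathcal A(\eta^4v)=\eta^2(\mathcal Aw+O(G)).$$
Hence $\|\mathcal Aw\|\le C\|G\|$, and ellipticity gives $\|w\|_{H^2}\le C\|G\|$. Finally,
$$\int\eta^2|\nabla v|^2=-\int v\,(\eta^2\Delta v+2\eta\nabla\eta\cdot\nabla v)\le C\|G\|.$$
This bounds $\|G\|$, and hence $\|w\|_{H^2}$. □

**Multipliers.** The first variation is a nonnegative distribution on $\{v<Q\}$ and a nonpositive one on $\{v>0\}$. These open sets cover $B\setminus\{0\}$. So there are nonnegative Radon measures $\nu_-$ and $\nu_+$ on $B\setminus\{0\}$, supported in $\{v=0\}$ and $\{v=Q\}$ respectively, such that
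$$\int(\mathcal Av+c)\,\mathcal A\psi\,d\xi=\int\psi\,d\nu,\qquad \nu=\nu_--\nu_+, \tag{3}$$
for all $\psi\in H^2$ with compact support in $B\setminus\{0\}$. The measure $\nu_-$ belongs to the $L^\infty$-constraint and $\nu_+$ to the state constraint. Both may have infinite mass near $0$.

**The cylinder.** Put
$$\xi=e^{-t}(\cos\theta,\sin\theta),\qquad v=e^{-2t}f(t,\theta),\qquad \gamma(\theta)=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta .$$
The constraint becomes $0\le f\le\gamma$. We regard $\nu_\pm$ as measures on the cylinder and write $\Sigma_k(T)=(T-k,T+k)\times S^1$, always with $T$ large. By Lemma 3.1, $\|f\|_{H^2(\Sigma_3(T))}\le C$.

Let $\Delta_c=\partial_t^2+\partial_\theta^2$ and $L=(\partial_t-2)^2+\partial_\theta^2$. Then $d\xi=e^{-2t}dt\,d\theta$, $\Delta v=Lf$, and
$$\mathcal Av+c=Lf+c(0)+e^{-t}(\mathcal Bf+b),\qquad \mathcal A\psi=e^{2t}(\Delta_c\psi+e^{-t}\mathcal B'\psi). \tag{4}$$
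Here $\mathcal B,\mathcal B'$ are second order operators. Their coefficients and the function $b$ are bounded together with all derivatives. The constant $c(0)$ is orthogonal to $\Delta_c\psi$, so (3) becomes
$$Pf=\nu+R,\qquad \|R\|_{H^{-2}(\Sigma_3(T))}\le Ce^{-T}, \tag{5}$$
where
$$P=\Delta_cL=\partial_\theta^4+4\partial_\theta^2+\big[\partial_t^3-4\partial_t^2+4\partial_t+(2\partial_t-4)\partial_\theta^2\big]\partial_t. \tag{6}$$
Since $P$ is elliptic, we have the interior estimate
$$\|w\|_{H^2(\Sigma_1(T))}\le C\big(\|Pw\|_{H^{-2}(\Sigma_2(T))}+\|w\|_{L^2(\Sigma_2(T))}\big). \tag{7}$$

Fix $\varphi\in C_c^\infty(-3,3)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-2,2]$, and put $\varphi_T(t)=\varphi(t-T)$. The supports of $\nu_\pm$ give
$$\int\varphi_Tf\,d\nu=-\int\varphi_T\gamma\,d\nu_+,\qquad \int\varphi_T(\gamma-f)\,d\nu=\int\varphi_T\gamma\,d\nu_- . \tag{8}$$
Together with (5) and $\gamma\ge\lambda_1$, this shows that $\omega_T:=\int\varphi_T\,d|\nu|$ is bounded.

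**Monotonicity.** On $H^2(S^1)$ define
$$E(h,k)=\int_{S^1}h''k''-4h'k'\,d\theta .$$
Its Fourier symbol is $n^2(n^2-4)$. Its kernel is $\mathcal P=\operatorname{span}\{1,\cos2\theta,\sin2\theta\}$, which contains $\gamma$.

Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, put $\chi_T(t)=\chi(t-T)$, and set
$$D(t)=\int_{S^1}f_{tt}^2+f_{t\theta}^2\,d\theta,$$
$$W(T)=\iint\chi_T\big(\tfrac12f_{\theta\theta}^2-2f_\theta^2+2f_t^2-\tfrac32f_{tt}^2-f_{t\theta}^2\big)+\big(\tfrac12\chi_T''+2\chi_T'\big)f_t^2\ dt\,d\theta .$$

**Lemma 3.2.** *(cf. [4], Theorem 1.12) We have*
$$\Big|W'(T)+4\int\chi_TD\,dt\Big|\le Ce^{-T}. \tag{9}$$
*Consequently, $D$ is integrable at infinity, and $W(\infty)=\lim_{T\to\infty}W(T)$ exists.*

*Proof.* Let $\zeta=e^{2t}\chi_T$. For small $|s|$ the function $f(t+s\zeta(t),\theta)$ is admissible, so the derivative of its cost at $s=0$ vanishes. This derivative exists: after the substitution $t'=t+s\zeta(t)$, the parameter $s$ appears only in smooth coefficients.

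By (4), the density of $\frac12\int(\mathcal Av+c)^2d\xi$ is
$$\tfrac12e^{-2t}(Lf)^2+e^{-2t}\big(c(0)Lf+\tfrac12c(0)^2\big)+e^{-3t}\mathcal G.$$
Here $\mathcal G$ is a polynomial of degree two in $(f,\nabla f,\nabla^2f)$ whose coefficients have bounded derivatives of all orders. The integral of the middle term does not depend on $s$, because $Lf=\Delta v$. The last term contributes $O(e^{-T})$ to the derivative, since $\zeta,\zeta',\zeta''$ are $O(e^{2T})$.

The first term contributes a quadratic form in $f$ that is continuous on $H^2(\Sigma_1(T))$. We may therefore compute it for smooth $f$. As $L(e^{2t}\psi)=e^{2t}\Delta_c\psi$, it equals $\iint\chi_Tf_t\,Pf$. We use
$$f_tf_{tttt}=\tfrac12(f_t^2)_{ttt}-\tfrac32(f_{tt}^2)_t,\qquad -4f_tf_{ttt}=-2(f_t^2)_{tt}+4f_{tt}^2,\qquad 4f_tf_{tt}=2(f_t^2)_t$$
and, modulo $\theta$-derivatives,
$$f_t(f_{\theta\theta\theta\theta}+4f_{\theta\theta}+2f_{tt\theta\theta})\equiv\big(\tfrac12f_{\theta\theta}^2-2f_\theta^2-f_{t\theta}^2\big)_t,\qquad -4f_tf_{t\theta\theta}\equiv4f_{t\theta}^2 .$$
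Adding these gives $\iint\chi_Tf_tPf=W'(T)+4\int\chi_TD\,dt$, which proves (9). The remaining claims follow because $W$ is bounded. □

## 4 Growth of the multipliers

Let $\mathcal K=\{h\in H^2(S^1):0\le h\le\gamma\}$. We call $h\in\mathcal K$ a *profile* if
$$E(h,k-h)\ge0\qquad\forall k\in\mathcal K. \tag{10}$$
Equivalently, $h''''+4h''=m_--m_+$ with nonnegative measures $m_-$ and $m_+$ supported in $\{h=0\}$ and $\{h=\gamma\}$. Integration gives $m_-(S^1)=m_+(S^1)$. We call this number the *mass* of $h$. Profiles are $C^2$, since their fourth derivative is a measure.

**Lemma 4.1.** *The set of masses of profiles is $\mathcal S_z$. Every $\pi$-periodic profile has mass zero.*

*Proof.* *Symmetrization.* Let $h$ be a profile. Write $h=h_e+h_o$, where $h_e$ is $\pi$-periodic and $h_o(\theta+\pi)=-h_o(\theta)$. Since $\gamma$ is $\pi$-periodic, $|h_o|\le\gamma/2$. So $k=\gamma/2+h_o$ lies in $\mathcal K$, and (10) gives $E(h_e,h_e)\le0$. The symbol of $E$ is nonnegative for even $n$, hence $h_e\in\mathcal P$. This proves the second assertion.

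It also shows $k-h\in\mathcal P$. Thus $k$ satisfies (10) and is a profile with the same measures $m_\pm$. In addition,
$$k(\theta)+k(\theta+\pi)=\gamma(\theta). \tag{11}$$

*The contact set.* Suppose the mass is positive. Then $N=\{k=0\}$ is nonempty. By (11) it contains no antipodal pair, and $\{k=\gamma\}=N+\pi$.

Let $I$ be an arc of length less than $\pi$ with both endpoints in $N$. At these endpoints $k=k'=0$, so replacing $k$ by zero on $I$ gives an element of $\mathcal K$. By (10),
$$\int_Ik''^2\le4\int_Ik'^2.$$
On the other hand, $k'$ has mean zero on $I$ and equal boundary values. Wirtinger's inequality gives $\int_Ik''^2\ge(2\pi/|I|)^2\int_Ik'^2$. Hence $k=0$ on $I$.

It follows that $N$ is a closed arc of length $\pi-l$ for some $l\in(0,\pi]$. Let $\tau$ be the angle measured from its right endpoint. Then $k$ is strictly between the bounds for $0<\tau<l$ and touches $\gamma$ at $\tau=l$.

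*The free arcs.* Put $F(\tau)=\tau-\sin\tau\cos\tau$. Then $F(0)=F'(0)=F''(0)=0$ and $F'''+4F'=4$. On $(0,l)$ the expression $k'''+4k'$ is a constant $4\beta$, while $\gamma'''+4\gamma'=0$. The contact conditions at the two ends give
$$k=\beta F(\tau)+s\sin^2\tau,\qquad \gamma-k=\beta F(l-\tau)+s'\sin^2(l-\tau),\qquad s,s'\ge0 .$$
Adding these yields an identity, which extends to all $\tau$ by analyticity:
$$\gamma=\beta\big(l-\sin l\,\cos(2\tau-l)\big)+s\sin^2\tau+s'\sin^2(l-\tau). \tag{12}$$
By (11), $k'''+4k'=-4\beta$ on the free arc preceding $N$. The mass is the increase of $k'''+4k'$ across $N$, so it equals $8\beta$.

If $l=\pi$, then (12) reads $\gamma=\beta\pi+(s+s')\sin^2\tau$. Hence $\beta\pi=\min\gamma=\lambda_1$, and the mass is $8\lambda_1/\pi$.

If $l<\pi$, the contact arcs have positive length, and $k\in C^2$ forces $s=s'=0$. Then (12) gives $\lambda_1=\beta(l-\sin l)$ and $\lambda_2=\beta(l+\sin l)$. Hence $l=\ell$, and the mass is $4(\lambda_1+\lambda_2)/\ell$.

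*Existence.* The profile $h=0$ has mass zero. The function
$$h=\frac{\lambda_1}{\pi}F(|\theta|),\qquad|\theta|\le\pi,$$
lies in $\mathcal K$, touches the bounds at $0$ and $\pi$, and satisfies $h''''+4h''=\frac{8\lambda_1}\pi(\delta_0-\delta_\pi)$.

For $\lambda_1<\lambda_2$ put $\beta=(\lambda_1+\lambda_2)/(2\ell)$, so that $\gamma=\beta F(\ell/2+\theta)+\beta F(\ell/2-\theta)$. Let $h=\beta F(\ell/2+\theta)$ on $[-\ell/2,\ell/2]$ and $h=\gamma$ on $[\ell/2,\pi-\ell/2]$, and extend $h$ by (11). Then $h\in\mathcal K\cap C^2$, and $h'''+4h'$ takes the values $4\beta,0,-4\beta,0$ in turn. It jumps down where $h=\gamma$ and up where $h=0$. So $h$ is a profile of mass $8\beta$. □

**Theorem 4.2.** *(Quantization) There is $\sigma_z\in\mathcal S_z$ with the following property. Every sequence $T_j\to\infty$ has a subsequence along which $f(\cdot+T_j,\cdot)$ converges in $H^2_{loc}(\mathbb R\times S^1)$ to a profile $h$ of mass $\sigma_z$, and the translates of $\nu_\pm$ converge vaguely to $dt\otimes m_\pm$. Moreover, $W(\infty)=0$ if $\sigma_z=0$, and $W(\infty)<0$ otherwise.*

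*Proof.* Along a subsequence, the translates of $f$ converge weakly in $H^2_{loc}$ and locally uniformly to some $h$, and those of $\nu_\pm$ converge vaguely to measures $\nu_\pm^\infty$. Lemma 3.2 gives $h_{tt}=h_{t\theta}=0$. So $h_t$ is constant, and it vanishes because $h$ is bounded.

By (5), $h''''+4h''=\nu_-^\infty-\nu_+^\infty$. By uniform convergence, these two measures are supported in the disjoint sets $\{h=0\}$ and $\{h=\gamma\}$. They thus form the Jordan decomposition of a $t$-invariant measure, and so they have the form $dt\otimes m_\pm$. Hence $h$ is a profile.

Bounded sets of measures are relatively compact in $H^{-2}$ on bounded subsets of the cylinder. By (7), the convergence in $H^2_{loc}$ is therefore strong. In particular,
$$W(\infty)=\tfrac12E(h,h)=-\tfrac12\int\gamma\,dm_+ .$$

Finally, $T\mapsto\int\chi_T\,d\nu_-$ is bounded and continuous. By Lemma 4.1, its limit points at infinity lie in the finite set $\mathcal S_z$. So it converges, and all limit profiles have the same mass. □

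If $\sigma_z=0$, the mass of $\nu$ per unit length tends to zero. Exact regularization requires the stronger statement that the total mass is finite. The next proof shows that the remaining dissipation $\int_T^\infty D$ shrinks by a fixed factor across every window in which contact occurs.

**Theorem 4.3.** *(Finite mass) If $\sigma_z=0$, then $\nu_-$ and $\nu_+$ have finite mass near $\xi=0$.*

*Proof.* By Theorem 4.2, $\omega_T\to0$ and $W(\infty)=0$. Call $T$ a *contact time* if $f$ equals $0$ or $\gamma$ at some point $(t_1,\theta_1)$ with $|t_1-T|\le1$. Let $T$ be a large contact time, and put
$$\delta^2=\int_{T-3}^{T+3}D\,dt+e^{-2T}.$$

*Step 1: the $t$-derivative.* Let $p$ be the mean of $f_t$ over $\Sigma_3(T)$. Poincaré's inequality gives $\|f_t-p\|_{H^1(\Sigma_3(T))}\le C\delta$. Integrating in $t$ and using $H^1(S^1)\subset C(S^1)$, we get
$$|f(t,\theta)-f(t',\theta)-p(t-t')|\le C\delta\qquad\text{on }\Sigma_3(T).$$
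The function $f(\cdot,\theta_1)$ has a global extremum at $t_1$. Taking $t'=t_1$ and $t=t_1\pm1$ shows $|p|\le C\delta$. With $h(\theta)=\int\varphi_Tf\,dt/\int\varphi$, we conclude
$$\|f_t\|_{L^2(\Sigma_3(T))}+\|f-h\|_{L^\infty(\Sigma_3(T))}\le C\delta. \tag{13}$$

*Step 2: the mass.* Test (5) with $\varphi_T(t)k(\theta)$, where $k\in H^2(S^1)$. The bracket in (6) contains at most two $\theta$-derivatives. So (13) gives
$$E(h,k)\int\varphi=\int\varphi_Tk\,d\nu+O(\delta\|k\|_{H^2}). \tag{14}$$
Let $q$ be the $L^2$-projection of $h$ onto $\mathcal P$. It is bounded independently of $T$. For $n\ne0,\pm2$, the modulus of the symbol of $E$ is comparable to $n^4$. Hence (14) yields $\|h-q\|_{H^2}\le C(\omega_T+\delta)$, and therefore
$$\|f-q\|_{L^\infty(\Sigma_3(T))}\le C(\omega_T+\delta). \tag{15}$$
Taking $k=q$ and $k=\gamma$ in (14) shows that $\int\varphi_Tq\,d\nu$ and $\int\varphi_T\gamma\,d\nu$ are $O(\delta)$. By (8),
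$$\lambda_1\omega_T\le\int\varphi_T(\gamma-2f)\,d\nu=-2\int\varphi_T(f-q)\,d\nu+O(\delta)\le C\omega_T(\omega_T+\delta)+C\delta .$$
Since $\omega_T\to0$, we obtain $\omega_T\le C\delta$ at all large contact times.

*Step 3: the energy.* We have $P(f-q)=\nu+R$. Thus (7), (15) and Step 2 give $\|f-q\|_{H^2(\Sigma_1(T))}\le C\delta$. Replacing $f$ by $f-q$ does not change $W(T)$, because $q$ is independent of $t$ and lies in the kernel of $E$. Hence $|W(T)|\le C\delta^2$.

*Step 4: summation.* Let $U(T)=\int_T^\infty D\,dt+e^{-T}$, which is decreasing. Integrating (9) and using $W(\infty)=0$, we find
$$U(T+3)\le C\big(|W(T)|+e^{-T}\big)\le C\big(U(T-3)-U(T+3)\big).$$
So there is $\vartheta<1$ such that, at all large contact times,
$$U(T+3)\le\vartheta\,U(T-3),\qquad \omega_T\le C\,U(T-3)^{1/2}.$$
Let $T_1<T_2<\dots$ be the large integer contact times. Since $T_{j+6}\ge T_j+6$, we get $U(T_{j+6}-3)\le\vartheta U(T_j-3)$. Hence $\sum_j\omega_{T_j}<\infty$. The sets $\Sigma_2(T_j)$ cover the support of $\nu$ for large $t$, which completes the proof. □

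## 5 Dependence on the Tikhonov parameter

We now treat all points of $Z$ together, using disjoint charts. Define
$$\Lambda=\sum_{z\in Z}\rho_z\sigma_z. \tag{16}$$
Let $\eta$ be smooth and nonincreasing, with $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. Let $\eta_r$ equal $\eta(|\xi|/r)$ in each chart and zero elsewhere. Fix a small $r_1>0$, and for $r\le r_1$ put
$$M(r)=\sum_{z\in Z}\rho_z\int(\eta_{r_1}-\eta_r)\,d\nu_-^z .$$
This function is nonincreasing. For $K>1$ we have $\int(\eta_{Kr}-\eta_r)\,dt=\log K$. Theorem 4.2 therefore gives, as $r\to0$,
$$M(r)-M(Kr)\to\Lambda\log K,\qquad\text{and hence}\qquad \frac{M(r)}{\log(1/r)}\to\Lambda. \tag{17}$$
If $\Lambda=0$, then $M$ is bounded by Theorem 4.3.

**Lemma 5.1.** *For small $\varepsilon>0$,*
$$\big|V(0)-V(\varepsilon)-\varepsilon M(\sqrt\varepsilon)\big|\le C\varepsilon,\qquad \|Ay^\varepsilon-\bar u\|\le C\sqrt\varepsilon. \tag{18}$$
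*If $\Lambda>0$ and $0<s<1$, then also $\|Ay^\varepsilon-\bar u\|\ge c_s\,\varepsilon^{1-s/2}$ for small $\varepsilon$, with $c_s>0$.*

*Proof.* *Upper bound for $V(\varepsilon)$.* In each chart add to $v$ the function
$$w=-\varepsilon(\eta_{r_1}-\eta_{\sqrt\varepsilon})(1-v/Q).$$
Since $-\varepsilon\le w\le0$, the resulting state lies in $K_\varepsilon$. The factor $1-v/Q=1-f/\gamma$ equals one on $\operatorname{supp}\nu_-$ and zero on $\operatorname{supp}\nu_+$. By (3), the linear change of the cost is $-\varepsilon M(\sqrt\varepsilon)$.

The same factor is bounded in $H^2(\Sigma_1(T))$, uniformly in $T$. By (4), the quadratic change is at most
$$C\varepsilon^2\sum_{0\le j\le\log(1/\sqrt\varepsilon)}e^{2j}\le C\varepsilon .$$
Thus
$$V(\varepsilon)-V(0)\le-\varepsilon M(\sqrt\varepsilon)+C\varepsilon. \tag{19}$$

*Lower bound for $V(\varepsilon)$.* Now let $w=y^\varepsilon-\bar y$ and $r\le r_1$. We estimate $(\bar u,Aw)$ by splitting
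$$w=\eta_rw+(\eta_{r_1}-\eta_r)w+(1-\eta_{r_1})w .$$

Let $b_r$ be the maximum of $|w|$ on the sets $\{|\xi|\le2r\}$. Interpolation on $B_{2r}$ gives $\|A(\eta_rw)\|\le C(\|Aw\|+b_r/r)$. By Lemma 3.1, the first part contributes at least $-C(r\|Aw\|+b_r)$.

In each chart, the difference of the representatives of $y^\varepsilon$ and $\bar y$ is at least $-\varepsilon$ on $\operatorname{supp}\nu_-$ and at most $0$ on $\operatorname{supp}\nu_+$. By (3), the second part contributes at least $-\varepsilon M(r)$.

On $\operatorname{supp}(1-\eta_{r_1})$, the state $\hat y$ of Lemma 2.1 keeps a distance $\delta_0>0$ from $y_\pm$. With $\tau=\varepsilon/\delta_0\le\frac12$, the state
$$\bar y+(1-\eta_{r_1})\big((1-\tau)w+\tau(\hat y-\bar y)\big)$$
lies in $K_0$. The variational inequality for $\bar y$ shows that the third part contributes at least $-C\varepsilon$.

Altogether, with $C$ independent of $r$ and $\varepsilon$,
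$$V(\varepsilon)-V(0)\ge\tfrac12\|Aw\|^2-\varepsilon M(r)-C\big(\varepsilon+r\|Aw\|+b_r\big). \tag{20}$$
For $r=\sqrt\varepsilon$, the constraints give $b_r\le C\varepsilon$. Now (19), (20) and Young's inequality yield (18).

*Lower bound for the control error.* We have $|w|\le\varepsilon$ on $Z$, and $H^2$ embeds into $C^{0,s}$. Thus $b_r\le\varepsilon+C_sr^s\|Aw\|$. For $r=K\sqrt\varepsilon$, (19) and (20) give
$$\varepsilon\big(M(\sqrt\varepsilon)-M(K\sqrt\varepsilon)-C\big)\le C_s(K\sqrt\varepsilon)^s\|Aw\|,$$
where $C$ does not depend on $K$. If $\Lambda>0$, then by (17) we can fix $K$ such that the left side is at least $\varepsilon$ for small $\varepsilon$. This proves the last claim. □

**Theorem 5.2.** *(Dichotomy) Let $\Omega\subset\mathbb R^2$, and assume (A1) and (A2). Let $\Lambda=\sum_{z\in Z}\rho_z\sigma_z$, where $\sigma_z\in\mathcal S_z$ is the number from Theorem 4.2 and $\rho_z$, $\mathcal S_z$ are given by (1).*

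*(i) If $\Lambda=0$, there is $\kappa_0>0$ such that $(y_\kappa,u_\kappa)=(\bar y,\bar u)$ and $d_\kappa=d_0$ for all $\kappa\le\kappa_0$.*

*(ii) If $\Lambda>0$, then $d_\kappa>d_0$ for every $\kappa>0$, and*
$$\lim_{\kappa\to0}\kappa\log\frac1{d_\kappa-d_0}=\frac2\Lambda,\qquad \lim_{\kappa\to0}\kappa\log\frac1{\|u_\kappa-\bar u\|}=\frac1\Lambda .$$

*Proof.* Put $G(\varepsilon)=V(0)-V(\varepsilon)$. By (2), $\varepsilon_\kappa$ minimizes $\varepsilon-\kappa G(\varepsilon)$. Comparison with $\varepsilon=0$ gives $\varepsilon_\kappa\le\kappa G(\varepsilon_\kappa)\le\kappa V(0)$. So (18) applies for small $\kappa$, and
$$\varepsilon_\kappa\le\kappa\,\varepsilon_\kappa\big(M(\sqrt{\varepsilon_\kappa})+C\big)\qquad\text{if }\varepsilon_\kappa>0. \tag{21}$$
If $\Lambda=0$, then $M$ is bounded, and (21) forces $\varepsilon_\kappa=0$ for small $\kappa$. This proves (i).

If $\Lambda>0$, then $G(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$. Hence $\varepsilon_\kappa>0$ for every $\kappa$. For small $\kappa$, comparison with $4\varepsilon_\kappa$, together with (17) and (18), gives
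$$3\varepsilon_\kappa\ge\kappa\big(G(4\varepsilon_\kappa)-G(\varepsilon_\kappa)\big)\ge\kappa\,\varepsilon_\kappa\big(3M(\sqrt{\varepsilon_\kappa})-C\big).$$
With (21), this shows $|M(\sqrt{\varepsilon_\kappa})-1/\kappa|\le C$. The first limit now follows from (17). Lemma 5.1 gives $\log\|u_\kappa-\bar u\|/\log\varepsilon_\kappa\to\frac12$, which yields the second. □

The next result uses the usual semicontinuity argument for Weiss energies.

**Theorem 5.3.** *(Stability) Assume (A1) and (A2), with $Z=\{z\}$ and $\Lambda>0$. Let continuous data $(y_a^n,y_b^n,y_d^n)$ converge to $(y_a,y_b,y_d)$ uniformly on $\overline\Omega$ and in $C^\infty$ on a neighbourhood of $z$. Then, for large $n$, the perturbed problem satisfies (A2) and falls under case (ii) of Theorem 5.2.*

*Proof.* A unique nondegenerate maximum persists under such perturbations. So (A2) holds with $Z_n=\{z_n\}$ and $z_n\to z$. It suffices to show that every subsequence has a further subsequence along which $\sigma_{z_n}>0$.

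The construction in the Morse lemma is continuous in the function, apart from the choice of an orthogonal matrix. We may thus assume that the charts $\Phi_n$ are defined on a common ball and converge in $C^\infty$ to a chart $\Phi$ as in Section 3. The constants in Lemmas 3.1 and 3.2 depend only on the ellipticity and on bounds for $Q$, $\mathcal A$ and $c$. They are therefore uniform in $n$.

We claim that $\bar y_n\to\bar y$ in $Y$. Fix $\tau\in(0,1)$, put $y=(1-\tau)\bar y+\tau\hat y$, and let $v_y$ represent $y$. Let $\tilde y_n$ be the function near $z$ whose representative in the $n$-th chart is
$$v_y\big(\sqrt{\lambda_1^n/\lambda_1}\,\xi_1,\ \sqrt{\lambda_2^n/\lambda_2}\,\xi_2\big).$$
Then $y_-^n\le\tilde y_n\le y_+^n$, and $\tilde y_n\to y$ in $H^2$ near $z$. Away from $z$, the state $y$ is strictly feasible. So $y+\eta_{r_1}(\tilde y_n-y)$ is feasible for the $n$-th limit problem when $n$ is large, and it converges to $y$ in $Y$.

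Letting $\tau\to0$ gives $\limsup\|A\bar y_n\|\le\|A\bar y\|$. Every weak limit point of $\bar y_n$ lies in $K_0$, and hence equals $\bar y$. This proves the claim.

Consequently $W_n(T)\to W(T)$ for each fixed large $T$. By (9), $W_n(\infty)\le W_n(T)+Ce^{-T}$. Since $W(\infty)<0$, we can fix $T$ with $W(T)+Ce^{-T}<0$. Then $W_n(\infty)<0$ for large $n$, and Theorem 4.2 gives $\sigma_{z_n}>0$. □

## 6 Examples

**Example 6.1.** The paraboloid constraint of [10, Example 5.5].

Let $\Omega=(0,1)^2$, $a=I$, $a_0=\alpha=1$ and $y_d=0$. Let $y_a<-0.15$ be constant, and let
$$y_b(x)=20|x-z|^2-0.15,\qquad z\in\Omega.$$
Then $d_0=0.15$, $\lambda_1=\lambda_2=20$ and $\mathcal S_z=\{0,160/\pi\}$. The chart can be taken to be a translation.

In [10], $z$ is the centre of the square. By uniqueness, $\bar y$ is then invariant under $x\mapsto2z-x$. All limit profiles are $\pi$-periodic, so $\sigma_z=0$ by Lemma 4.1. The solution is therefore independent of $\kappa$ for small $\kappa$.

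For any other $z\in\Omega$, either the same conclusion holds or
$$d_\kappa=0.15+\exp\Big(-\frac{\pi+o(1)}{80\kappa}\Big).$$
We do not decide which. At the value $\kappa=10^{-3}$ used in [10], the leading term of the exponent is about $-39$. This suggests that computations in that range cannot distinguish the two cases.

**Example 6.2.** Every value in $\mathcal S_z$ occurs.

Let $a=I$, $a_0=0$, $\alpha=1$ and $z=0\in\Omega$. Choose any $0<\lambda_1\le\lambda_2$ and any profile $h$. Then $v=|x|^2h(\theta)$ belongs to $C^{1,1}_{loc}(\mathbb R^2)$ and satisfies $0\le v\le Q$. Let $\eta\in C_c^\infty(\Omega)$ be a nonnegative cutoff that equals one near $0$. By the Riesz theorem, there is $y^*\in Y$ with
$$(Ay^*,Aw)=\int\Delta v\,\Delta(\eta w)\,dx\qquad\forall w\in Y.$$
Near $0$, the difference $y^*-v$ is biharmonic and hence smooth. Choose $d_0>\max_{\overline\Omega}Q$, and set
$$y_a=y^*-v-1,\qquad y_b=y^*-v+Q,\qquad y_d=y^*-v+d_0 .$$
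Then (A2) holds with $Z=\{0\}$ and $g=Q$, and $y^*\in K_0$.

We show that $y^*=\bar y$. Let $y\in K_0$ and $\psi=\eta(y-y^*)$. Then $\psi\ge0$ on $\{v=0\}$, $\psi\le0$ on $\{v=Q\}$, and $|\psi|\le C|x|^2$. The sign conditions give
$$\int\Delta v\,\Delta\big((1-\eta_r)\psi\big)\,dx=\iint(1-\eta_r)\psi\ d(m_--m_+)\,dt\ge0 .$$
The growth bound and interpolation give
$$\|\Delta(\eta_r\psi)\|\le C\big(\|D^2\psi\|_{L^2(B_{2r})}+r\big)\to0\qquad(r\to0).$$
Hence $(Ay^*,A(y-y^*))\ge0$ for all $y\in K_0$, which proves $y^*=\bar y$.

In the identity chart we have $f=h$, so $\sigma_0$ is the mass of $h$. By Lemma 4.1, all values in (1) are attained. For the positive values, $y_d>y_b$ holds on all of $\overline\Omega$, and yet $d_\kappa>d_0$ for every $\kappa>0$. By Theorem 5.3, this persists when the data are mollified, so it also occurs for data that are smooth on $\overline\Omega$.

## Conclusions and Outlook

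In two dimensions and under (A1) and (A2), Tikhonov regularization of the $L^\infty$-tracking problem is either exact or has an exponentially small error. The rate belongs to a finite list that depends only on the diffusion matrix and the Hessian of the gap at the points of largest violation. At each such point, the positive contributions come from profiles that touch the two bounds along opposite rays or on opposite sectors.

Our results do not give a general test, in terms of the data, for which value is selected. They also leave open whether $d_\kappa-d_0$ is comparable to $e^{-2/(\Lambda\kappa)}$ up to constant factors. By the proof of Theorem 5.2, this would follow from $M(r)=\Lambda\log(1/r)+O(1)$. Degenerate maxima and maxima on the boundary are not covered.
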